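# Exact inversion of Gaussian-gated mixture of experts models beyond Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression with a mixture of experts fits the law of a predictor given a response and then reverses it by Bayes' rule. With Gaussian gates, the known way to stay inside the model class is to start from a joint Gaussian mixture. We show that this is not the only way, and we classify all densities whose two conditionals are Gaussian-gated mixtures of Gaussian experts. The criterion is a positivity condition on the faces of certain Newton polytopes, and it is sensitive to rational relations between parameters. A solution with $K$ and $K^*$ experts that is not a finite Gaussian mixture exists if and only if both numbers are at least 6, or one is 5 and the other is at least 10. For a model with distinct experts, we also find every prior under which the posterior is a finite Gaussian mixture. To allow arbitrary mean functions, we extend the Arnold–Strauss theorem to finite mixtures from any real-analytic exponential family.

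## 1. Introduction

### 1.1 Mixture of experts models and inverse regression

A mixture of experts [2] is a conditional mixture whose weights and components both depend on the input. Nguyen, Nguyen, Chamroukhi and Forbes [1] prove oracle inequalities for the version with Gaussian gates [3] and Gaussian experts, which they call the GLoME model.

Their treatment of a high-dimensional predictor $X$ relies on inversion. One models $X$ given the low-dimensional response $Y$, and recovers the law of $Y$ given $X$ by an explicit change of parameters [1, Lemma 2.1]. This works for affine experts because both conditionals are then read off one joint Gaussian mixture [4, 5]. Section 2.1 of [1] remarks, without proof, that nothing similar is available for polynomial experts of higher degree.

### 1.2 Goals

The collections of inverse and forward models are defined separately in [1], and neither definition mentions a joint mixture. This suggests the following question.

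> Which joint laws belong to the GLoME class in both directions? Must such a law be a finite Gaussian mixture?

### 1.3 Related literature

For a single component, the question is classical. Bhattacharyya [6] described the densities with normal conditionals. Arnold and Strauss [7] treated conditionals in prescribed exponential families; see also [8]. Their argument takes logarithms, which is of no help for a sum of components.

The same problem arises as the identifiability of a causal direction [9, 10]. The closest work on mixtures that we know is by Hu et al. [11]. They derive necessary differential equations for mixtures of additive noise models with constant weights, by splitting the data among the components of the two representations. They give no classification.

It is well known that mixtures of conjugate priors are conjugate [12]; Theorem 3.3 below is a converse in our setting. Entire functions whose sections are exponential polynomials with linear exponents are studied in [13, 14], and we claim no novelty for that case of Theorem 3.4.

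We borrow two tools from other fields. The first is the theory of multipliers that make the coefficients of a polynomial nonnegative, due to Poincaré [15], Pólya [16] and Handelman [17]. The second is Ax's transcendence theorem [18].

### 1.4 Main contributions

Theorem 3.1 gives a necessary and sufficient condition for a density to have Gaussian-gated conditionals in both directions. Theorem 3.2 determines exactly the numbers of experts for which every such density is a Gaussian mixture. A simple counterexample, with six experts in each direction, is

$$p(x,y)\propto e^{-x^2+xy-y^2}\left(\cosh x+\cosh y-\tfrac12\right).\tag{1.1}$$

Theorem 3.3 proves the remark of [1] on polynomial experts, for every prior and every choice of forward gates. It also lists all admissible priors when the experts are distinct.

Theorem 3.4 concerns experts from arbitrary analytic exponential families, including the Gamma, Beta and Dirichlet families. It assumes no regularity of the parameters as functions of the input, no bound on the number of components, and no identifiability of mixtures.

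### 1.5 Main challenges

A conditional density determines its unnormalized gates only up to a common factor, and multiplication by that factor can cancel negative terms. The two directions may use different factors, so there need not be a latent label that explains both. We control these factors through their Newton polytopes.

A second difficulty is that the experts are not assumed to have any particular form. We show that their natural parameters, and the exponentials of these parameters, are algebraic over one explicit field. Ax's theorem then identifies them.

### 1.6 Organization

Section 2 fixes the notation and Section 3 states the results, which are proved in Section 4. Section 5 contains the examples and Section 6 concludes. Three lemmas are proved in Appendix A.

## 2. Notation and framework

### 2.1 GLoME models and reversible densities

Let $x\in\mathbb R^D$ and $y\in\mathbb R^L$, and let $\phi_D(\cdot;\mu,\Sigma)$ be the Gaussian density. An inverse GLoME model with $K$ experts is

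$$s(x\mid y)=\sum_{k=1}^K\frac{\pi_k\phi_L(y;c_k,\Gamma_k)}{W(y)}\,\phi_D(x;\upsilon_k(y),\Sigma_k),\qquad W=\sum_{k=1}^K\pi_k\phi_L(\cdot;c_k,\Gamma_k).\tag{2.1}$$

Here $\pi_k>0$, the covariance matrices are constant and positive definite, and the mean functions $\upsilon_k$ are measurable. A forward model $s^*(y\mid x)$ is defined by exchanging $x$ and $y$.

**Definition 2.1.** A density $p$ on $\mathbb R^D\times\mathbb R^L$ is *$(K,K^*)$-reversible* if
$$p(x,y)=p_Y(y)\,s(x\mid y)=p_X(x)\,s^*(y\mid x)\quad\text{a.e.},$$
where $s$ and $s^*$ are GLoME models with at most $K$ and $K^*$ experts. It is *reversible* if this holds for some $K$ and $K^*$.

### 2.2 Rows, columns and multipliers

Let $\mathcal Q_y$ be the additive group of polynomials in $y$ of degree at most two with no constant term. Let $\mathcal A_y$ be the ring of finite sums $f=\sum_{\beta\in\mathcal Q_y}f[\beta]e^{\beta}$ with real coefficients. Define $\mathcal Q_x$ and $\mathcal A_x$ in the same way.

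Exponentials of distinct polynomials without constant term are linearly independent, as one sees by comparing growth rates on a generic line through the origin. Hence the coefficients $f[\beta]$ are unique. The ring $\mathcal A_y$ is the group ring of a torsion-free abelian group, so it is an integral domain.

We write $f\succeq0$ if all coefficients are nonnegative, and $|f|$ for the number of nonzero coefficients. A *monomial* has $|f|=1$ and a *binomial* has $|f|=2$.

A *signed Gaussian mixture* is a finite sum of integrable terms

$$p(x,y)=\sum_{C,\alpha,\beta}M(C,\alpha,\beta)\exp\{\alpha(x)+\beta(y)+x^\top Cy\},\tag{2.2}$$

where $C\in\mathbb R^{D\times L}$, $\alpha\in\mathcal Q_x$, $\beta\in\mathcal Q_y$ and the coefficients are real. Such a density is a finite Gaussian mixture exactly when all its coefficients are nonnegative.

The *rows* and *columns* of $p$ are the nonzero members of the indexed families

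$$R_{C,\alpha}=\sum_\beta M(C,\alpha,\beta)e^\beta\in\mathcal A_y,\qquad S_{C,\beta}=\sum_\alpha M(C,\alpha,\beta)e^\alpha\in\mathcal A_x.$$

We call $C$ their *class*. Completing the square associates an affine expert with each row $R=R_{C,\alpha}$:

$$\exp\{\alpha(x)+x^\top Cy\}=e^{\zeta_R(y)}\phi_D(x;A_Ry+b_R,\Sigma_R),\tag{2.3}$$

where $\zeta_R$ is a polynomial of degree at most two. Distinct rows give distinct experts.

A *row multiplier* is a nonzero element $\rho$ of the fraction field of $\mathcal A_y$ such that $\rho R\in\mathcal A_y$ and $\rho R\succeq0$ for every row $R$. Its *cost* is $\sum_R|\rho R|$. Column multipliers $\rho^*$ and their costs are defined symmetrically.

### 2.3 Facial positivity

Take a finitely generated group containing the exponents of $f\ne0$, and a basis $\beta_1,\dots,\beta_r$ of this group. Then $f$ is a Laurent polynomial in the variables $v_i=e^{\beta_i}$. Its Newton polytope is the convex hull of its exponents in $\mathbb R^r$.

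**Definition 2.2.** The element $f$ is *facially positive* if, for every face of its Newton polytope, including the polytope itself, the sum of the terms on that face is strictly positive on $(0,\infty)^r$.

Equivalently, for an additive real function $\xi$ on the group, let $\operatorname{in}_\xi f$ be the sum of the terms of $f$ whose exponents maximize $\xi$. Then $f$ is facially positive if and only if $\operatorname{in}_\xi f$ becomes positive under the substitution $e^\beta\mapsto e^{\omega(\beta)}$, for all additive $\xi$ and $\omega$. This form does not depend on the group or the basis.

Every nonzero $f\succeq0$ is facially positive. We shall often use the identity

$$\operatorname{in}_\xi(fg)=\operatorname{in}_\xi f\cdot\operatorname{in}_\xi g.\tag{2.4}$$

## 3. Main results

### 3.1 Classification of reversible densities

**Theorem 3.1.** *A density is reversible if and only if it is a signed Gaussian mixture all of whose rows and columns are facially positive. In that case both conditionals can be written with affine experts. The least numbers of inverse and forward experts are the least costs of a row multiplier and of a column multiplier.*

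The condition is strictly weaker than nonnegativity of the coefficients. It is strictly stronger than requiring every conditional to be a finite Gaussian mixture; see Section 5.3.

**Theorem 3.2.** *Let $D,L\ge1$. A $(K,K^*)$-reversible density that is not a finite Gaussian mixture exists if and only if*

$$\min(K,K^*)\ge6,\qquad\text{or}\qquad \min(K,K^*)=5\ \text{ and }\ \max(K,K^*)\ge10.$$

### 3.2 Priors for a given inverse model

**Theorem 3.3.** *Let $s$ be a model (2.1) with real-analytic mean functions, let $p_Y$ be any density, and put $p=p_Ys$. Consider the property*

(P) *for almost every $x$, $p(\cdot\mid x)$ is a finite Gaussian mixture.*

1. *If (P) holds, then every $\upsilon_k$ is affine.*
2. *Suppose that the pairs $(\upsilon_k,\Sigma_k)$ are distinct and every $\upsilon_k$ is affine. Then (P) holds if and only if $p_Y=fW$ a.e. for some $f\in\mathcal A_y$ with $f\succeq0$. In that case $p$ is a Gaussian mixture with $K|f|$ components.*

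In (P), the number of components, the weights, the means and the covariances may depend on $x$ in any way. The formula of [1, Lemma 2.1] corresponds to $f=1$.

### 3.3 Experts from analytic exponential families

Let $\mathcal X\subseteq\mathbb R^D$ and $\mathcal Y\subseteq\mathbb R^L$ be connected open sets. Let $T:\mathcal X\to\mathbb R^t$ and $U:\mathcal Y\to\mathbb R^{t^*}$ be real analytic, with $t,t^*\ge1$. Assume that the coordinates of each map are linearly independent modulo constants.

A *$T$-sum of length $K$* is a function $\sum_{k\le K}a_ke^{\theta_k^\top T}$ with real $a_k$. We define $U$-sums similarly.

**Theorem 3.4.** *Let $F:\mathcal X\times\mathcal Y\to\mathbb R$ be measurable. Suppose that $F(\cdot,y)$ is a.e. equal to a $T$-sum for almost every $y$, and that $F(x,\cdot)$ is a.e. equal to a $U$-sum for almost every $x$. Then, almost everywhere,*

$$F(x,y)=\sum_{j=1}^Jm_j\exp\{\alpha_j^\top T(x)+\beta_j^\top U(y)+T(x)^\top C_jU(y)\}\tag{3.1}$$

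*for some finite $J$ and real constants $m_j,\alpha_j,\beta_j,C_j$. If the lengths are at most $K$ and $K^*$, one can take $J\le KK^*$.*

For exponential families with carrier densities $h(x)$ and $h^*(y)$, apply the theorem to $F=p/(hh^*)$. When $K=K^*=1$, formula (3.1) is that of Arnold and Strauss [7]. The statement fails for count data (Section 5.4).

### 3.4 Practical implications

Two positive conditionals determine their joint law. Therefore no finite Gaussian mixture has both conditionals of (1.1). For such data, the inverse and forward collections of [1] are both correctly specified, but fitting a joint mixture and applying the inversion formula is misspecified in at least one direction, at every finite order.

The number of experts is not preserved by inversion. For the densities of Proposition 5.1, the least inverse order can be held at 6 while the least forward order tends to infinity. Each conditional nevertheless has only three distinct experts.

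The examples proving Theorem 3.2 can be chosen with diagonal expert covariances, and their gates are softmax functions of affine forms. The same thresholds therefore hold for the block-diagonal and the softmax-gated subclasses of GLoME models.

## 4. Proofs of the main results

### 4.1 Three lemmas

The following lemmas are proved in Appendix A. The first uses Theorem 3.4, whose proof in Section 4.5 is independent of the rest of this section.

**Lemma 4.1.** *Suppose that $p=p_Ys$ with $s$ as in (2.1), and that (P) holds. Then $p$ is a signed Gaussian mixture, and its rows and columns are nonnegative functions.*

**Lemma 4.2.** *Let the density $p$ be a signed Gaussian mixture. Its inverse conditional is a GLoME model with at most $K$ experts if and only if there is a row multiplier of cost at most $K$. The experts can then be taken affine.*

**Lemma 4.3** (Handelman [17]). *If $f$ is facially positive, there is a nonzero $P\succeq0$ such that $Pf\succeq0$.*

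### 4.2 Proof of Theorem 3.1

Suppose that all rows and columns are facially positive. Apply Lemma 4.3 to each row. The product of the resulting elements $P$ is a row multiplier. A column multiplier is obtained in the same way, so $p$ is reversible by Lemma 4.2.

Conversely, let $p$ be reversible. By Lemmas 4.1 and 4.2, it has the form (2.2) and has multipliers $\rho$ and $\rho^*$. For each variable, fix a finitely generated group containing all exponents of the rows or columns and of their products with the multiplier. Order each group by an injective additive map into $\mathbb R$, denoted by $\xi$ in both cases.

Call a row $R_{C,\alpha}$ *extreme* if $\alpha$ is the largest or the smallest among the rows of class $C$. Define extreme columns similarly. We claim that

$$\text{every extreme row and every extreme column is }\succeq0.\tag{4.1}$$

For any two columns we have $S\cdot(\rho^*S')=S'\cdot(\rho^*S)$. By (2.4), the leading coefficients of all columns therefore have the same sign. If $\alpha$ is the largest in its class, each nonzero coefficient of $R_{C,\alpha}$ is the leading coefficient of a column. These coefficients thus have a common sign, which is positive because $R_{C,\alpha}$ is a nonnegative function. Replacing $\xi$ by $-\xi$, and exchanging the variables, proves (4.1).

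Now let $R$ be an extreme row and $R'$ any row. In the identity

$$R'\cdot(\rho R)=R\cdot(\rho R'),\tag{4.2}$$

the three factors other than $R'$ are nonzero and $\succeq0$. By (2.4), $R'$ is facially positive. The same holds for columns. The remaining assertions follow from Lemma 4.2. ∎

### 4.3 Proof of Theorem 3.2

Section 5.1 gives examples for $(6,6)$ and $(5,10)$. By symmetry, and because Definition 2.1 only bounds the numbers of experts, these cover all the stated pairs.

For necessity, let $p$ have a negative coefficient, and let $\rho$ and $\rho^*$ be multipliers of costs at most $K$ and $K^*$. Keep the orders $\xi$ of Section 4.2. Let $w(f)$ be the difference between the largest and smallest values of $\xi$ on the exponents of $f$. Then $w(fg)=w(f)+w(g)$, and $w(f)=0$ only for monomials.

**Step 1: at least five experts are needed.** If $R\succeq0$ is a row and $\rho R$ is a monomial, then (4.2) makes every row $\succeq0$, which is excluded. The same applies to columns. Hence

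$$R\succeq0\ \Rightarrow\ |\rho R|\ge2,\qquad S\succeq0\ \Rightarrow\ |\rho^*S|\ge2.\tag{4.3}$$

Let $R_0$ be a row with a negative coefficient. By (4.1), it lies strictly between the two extreme rows $R_-$ and $R_+$ of its class. By (4.3), these three rows contribute at least $2+1+2$ to the cost. Thus $K\ge5$, and likewise $K^*\ge5$.

It remains to prove that $K=5$ forces $K^*\ge10$. If $K=5$, there are no other rows, $\rho R_0$ is a monomial, and $\rho R_\pm$ are binomials. Consequently

$$w(R_\pm)>w(R_0).\tag{4.4}$$

Every column is supported on the three exponents $\alpha_-<\alpha_0<\alpha_+$ that index these rows. By facial positivity, a column with a negative coefficient has signs $(+,-,+)$, and so has the largest possible width.

**Step 2: every column costs at least two.** Suppose that $\rho^*S$ is a monomial. By (4.3), $S$ has a negative coefficient, and hence maximal width. For any column $S'$,

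$$w(\rho^*S')=w(S')-w(S)\le0.$$

So every $\rho^*S'$ is a monomial. For an extreme column this contradicts (4.3). In particular, $K^*\ge10$ if there are at least five columns.

**Step 3: at most four columns.** The row $R_0$ is facially positive and has a negative coefficient, so $|R_0|\ge3$. By (4.4), each of $R_-$ and $R_+$ has an exponent outside the support of $R_0$. It follows that $|R_0|=3$ and that there are exactly four columns:

- a column $S_0$ with signs $(+,-,+)$;
- two columns $S_1,S_2\succeq0$, through the positive coefficients of $R_0$;
- a column $S_3$ with signs $(+,0,+)$.

If both $\rho^*S_1$ and $\rho^*S_2$ have at least three terms, the cost is at least $2+3+3+2=10$. We may therefore assume that $B=\rho^*S_1$ is a binomial. Let $\delta$ be the difference of its exponents, with $\xi(\delta)>0$.

We have $S_0B=S_1\cdot(\rho^*S_0)\succeq0$. Up to a common shift, the expansion of $S_0B$ has negative contributions at $\alpha_0$ and $\alpha_0+\delta$. Its positive contributions are at $\alpha_\pm$ and $\alpha_\pm+\delta$. Each negative contribution must meet a positive one, which forces

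$$\alpha_0=\alpha_-+\delta,\qquad \alpha_+=\alpha_0+\delta.$$

After division by $e^{\alpha_-}$, all columns are therefore polynomials of degree at most two in $u=e^\delta$.

The quadratic $S_0$ has no positive root by facial positivity, and no other real root by its signs. So it is irreducible over $\mathbb R$. It does not divide $S_1$, whose coefficients are nonnegative. Bézout's identity gives $\lambda S_0+\mu S_1=1$ with $\lambda,\mu\in\mathcal A_x$. Hence

$$\rho^*=\lambda\,(\rho^*S_0)+\mu\,(\rho^*S_1)\in\mathcal A_x.$$

Moreover, $\rho^*$ is not a monomial, because $\rho^*S_0\succeq0$.

Now $w(\rho^*)+w(S_1)=w(B)=\xi(\delta)$, where $w(\rho^*)>0$ and $w(S_1)$ is an integer multiple of $\xi(\delta)$. Thus $S_1$ is a monomial, and $\rho^*$ is $B$ times a monomial. It follows that $\rho^*S_3$ is a monomial times $(a+bu)(a'+b'u^2)$ with $a,b,a',b'>0$. This product has four terms, so the cost is at least $2+2+2+4=10$. ∎

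### 4.4 Proof of Theorem 3.3

Assume (P). By Lemma 4.1, $p$ has the form (2.2). The proof of Lemma 4.2 shows that $\rho=W/p_Y$ is a row multiplier. It also shows that each expert agrees with the affine expert of some row on a set of positive measure. By analyticity they agree everywhere, which proves part 1.

If the experts are distinct, they correspond bijectively to the rows, and each $\rho R$ is a monomial. Hence $f=p_Y/W$ belongs to $\mathcal A_y$, and every row is $f$ times a monomial with positive coefficient.

Fix a class $C$. Choose a ray in $\mathbb R^D$ on which the exponents $\alpha$ of its rows restrict to distinct polynomials. One of them dominates at infinity. Each nonzero coefficient of the corresponding row is the dominant coefficient of a column along the ray. Columns are nonnegative functions, so this row is $\succeq0$. Therefore $f\succeq0$.

Conversely, if $p_Y=fW$ with $f\succeq0$, then

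$$p(x,y)=f(y)\sum_k\pi_k\phi_L(y;c_k,\Gamma_k)\phi_D(x;\upsilon_k(y),\Sigma_k).$$

This is a positive combination of $K|f|$ distinct exponentials of quadratic polynomials. Each is integrable because $p$ is. So $p$ is a Gaussian mixture, and (P) holds. ∎

### 4.5 Proof of Theorem 3.4

We use the following published results.

**(F1)** Any family of real-analytic functions on $\mathbb R^n$ has a finite subfamily with the same common zeros in a given compact cube [19].

**(F2)** A globally subanalytic map has a globally subanalytic section over its image. It is analytic on each of finitely many connected open sets that cover its domain up to a null set [20]. A semialgebraic map has a semialgebraic section. The domain of a semialgebraic function $h$ splits into finitely many semialgebraic pieces, on each of which $P(z,h(z))=0$ for a polynomial $P$ with $P(z,\cdot)\not\equiv0$ at every point of the piece [21, Lemma 2.6.3].

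**(F3)** Let $h_1,\dots,h_N$, with $N\ge1$, be real analytic on a connected open set and $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(h_1,\dots,h_N,e^{h_1},\dots,e^{h_N})$ has transcendence degree at least $N+1$ over $\mathbb R$ [18, Theorem 3].

**Step 1: analytic parameters on an open set.** Write $f_\psi$ for the $T$-sum with parameter $\psi=(a_k,\theta_k)_{k\le K}$. Given a compact cube $\Psi$ of parameters, let $B$ be the set of $y$ for which $F(\cdot,y)=f_\psi$ a.e. for some $\psi\in\Psi$. This set is measurable, being the zero set of

$$y\mapsto\min_{\psi\in\Psi}\int\min\{1,|F(x,y)-f_\psi(x)|\}\,e^{-\|x\|^2}dx.$$

Choose $K$ and $\Psi$ so that $B$ has positive measure.

Let $f^y$ and $g^x$ be the continuous versions of the sections of $F$. They are limits of local averages, so they are jointly measurable. By Fubini's theorem, there is a set $\mathcal X'$ of full measure such that, for each $x\in\mathcal X'$, $f^y(x)=g^x(y)$ for almost every $y\in B$.

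Apply (F1) to the functions $(\psi,\psi')\mapsto f_\psi(x)-f_{\psi'}(x)$, $x\in\mathcal X'$. We obtain points $x_1,\dots,x_m\in\mathcal X'$ whose values determine $f_\psi$ for $\psi\in\Psi$. Take a closed box $Q\subset\mathcal Y$ that meets $B$ in positive measure. The compact semianalytic set

$$\{(y,\psi)\in Q\times\Psi:\ f_\psi(x_i)=g^{x_i}(y)\text{ for all }i\}$$

projects onto a set containing almost all of $B\cap Q$. By (F2), it has an analytic section $\psi(y)$ on a connected open set $Y_0$ that meets $B$ in positive measure.

For almost every $y\in B\cap Y_0$ we have $f_{\psi(y)}=f^y$. By analyticity, $g^x(y)=f_{\psi(y)}(x)$ for all $x\in\mathcal X'$ and $y\in Y_0$.

Repeating the argument with the variables exchanged gives a connected open set $X_0$. On $X_0\times Y_0$, the function $F$ has an analytic version

$$F(x,y)=\sum_{k\le K}a_k(y)e^{\theta_k(y)^\top T(x)}=\sum_{l\le K^*}b_l(x)e^{\eta_l(x)^\top U(y)},\tag{4.5}$$

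with analytic parameters.

It suffices to prove (3.1) on some open box in $X_0\times Y_0$. Indeed, the identity then extends analytically to $\mathcal X\times Y_0$, and from there to every $g^x$ with $x\in\mathcal X'$. We may thus shrink $X_0$ and $Y_0$ freely.

**Step 2: the parameters are algebraic.** Let $\mathbb K$ be the field of functions of $y$ generated over $\mathbb R$ by the coordinates of $U$ and all the functions $e^{\eta^\top U}$. The second expression in (4.5) shows that $\partial_x^\gamma F(x,\cdot)\in\mathbb K$ for every $x\in X_0$ and every multi-index $\gamma$.

Write $\partial_x^\gamma e^{\theta^\top T(x)}=B_{\gamma,x}(\theta)e^{\theta^\top T(x)}$, where $B_{\gamma,x}$ is a polynomial. Fix $x_0\in X_0$. The derivatives at $x_0$ of $\sum_kz_ke^{\theta_k^\top(T-T(x_0))}$ are the polynomials $\sum_kz_kB_{\gamma,x_0}(\theta_k)$ in $(z_k,\theta_k)_k$. By Hilbert's basis theorem, finitely many of them determine the function.

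Take a semialgebraic section of this finite polynomial map, and evaluate it at the corresponding derivatives of $F(\cdot,y)$. This gives new parameters for $F(\cdot,y)$. By (F2), they are analytic on a smaller box. One of the semialgebraic pieces in (F2) has a preimage of positive measure, so its polynomial identity holds on the whole box. Thus we may assume that the coordinates of each $\theta_k$ are algebraic over $\mathbb K$.

Next, keep a maximal set of indices for which the functions $e^{\theta_k(y)^\top T}$ are linearly independent at some $y$. On a smaller box they remain independent, and by maximality they span the discarded functions. By Cramer's rule the new coefficients $a_k$ are analytic. Remove those that vanish identically, and shrink once more so that the others have no zeros.

For each $x\in X_0$, the functions $z_{k,x}=a_ke^{\theta_k^\top T(x)}$ of $y$ solve the linear system

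$$\sum_kz_{k,x}B_{\gamma,x}(\theta_k)=\partial_x^\gamma F(x,\cdot)\qquad\text{for all }\gamma.$$

By linear independence and analyticity in $x$, this system has full column rank. Hence $z_{k,x}$ is algebraic over $\mathbb K$. For fixed $k$, we conclude that both

$$h_x=\theta_k^\top(T(x)-T(x_0))\qquad\text{and}\qquad e^{h_x}=z_{k,x}/z_{k,x_0}$$

are algebraic over $\mathbb K$.

**Step 3: the parameters are affine in $U$.** Let $\mathcal W$ be the real span of $1$ and the coordinates of $U$. Suppose that $h_{x_1},\dots,h_{x_N}$ are $\mathbb Q$-linearly independent modulo $\mathcal W$.

These functions and their exponentials are algebraic over a field $\mathbb R(U,e^{w_1},\dots,e^{w_n})$ with $w_i\in\mathcal W$. We may take the $w_i$ to be $\mathbb Q$-independent modulo constants. Applying (F3) to the $h_{x_i}$ and the $w_i$ together gives $N+n+1\le t^*+n$. Thus $N$ is bounded, and the classes $h_x+\mathcal W$ form a countable set.

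On the other hand, $x\mapsto h_x+\mathcal W$ is a continuous map from the connected set $X_0$ to a finite-dimensional real vector space. It is therefore constant, and equal to its value $0$ at $x_0$. The vectors $T(x)-T(x_0)$ span $\mathbb R^t$, so

$$\theta_k(y)=\alpha_k+C_kU(y).$$

By the symmetric argument, we may also assume that $\eta_l(x)=\beta_l+C_l^{*\top}T(x)$.

**Step 4: separating the classes.** Put $E_C=e^{T^\top CU}$. Equation (4.5) now reads $\sum_CH_CE_C=0$, where

$$H_C=\sum_{k:\,C_k=C}a_k(y)e^{\alpha_k^\top T(x)}-\sum_{l:\,C_l^*=C}b_l(x)e^{\beta_l^\top U(y)}.$$

Let $\mathbb L$ be the fraction field of the ring of finite sums $\sum_i\varphi_i(x)\chi_i(y)$ with analytic factors. It contains each $H_C$ and is closed under differentiation. We claim that the $E_C$ are linearly independent over $\mathbb L$.

Otherwise, take a shortest relation $\sum_C\lambda_CE_C=0$. Each partial derivative multiplies each term by an element of $\mathbb L$. By minimality, this element is the same for all terms. So the ratio of two terms is constant, and $E_C\in\mathbb L$ for some $C\ne0$.

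Then, for all $x$ in some ball, the functions $E_C(x,\cdot)$ lie in one finitely generated field. But $C^\top T(x)$ takes uncountably many values on that ball, and so it takes arbitrarily many $\mathbb Q$-independent values. After adjoining the coordinates of $U$ to the field, this contradicts (F3). The claim follows, and every $H_C$ vanishes.

Within a class, the functions $e^{\alpha_k^\top T}$ are linearly independent by Step 2. Evaluating $H_C=0$ at finitely many points $x$, we find that each $a_k$ is a linear combination of the functions $e^{\beta_l^\top U}$. Substitution in (4.5) gives (3.1) with at most $KK^*$ terms. ∎

## 5. Explicit examples

Let $\varphi$ be any Gaussian density on $\mathbb R^{D+L}$, and put $u=e^{x_1}$ and $v=e^{y_1}$. In Sections 5.1–5.3 we take $p\propto\varphi H$. Up to a common monomial, the rows are the coefficients of the powers of $u$ in $H$, and the columns are the coefficients of the powers of $v$.

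### 5.1 The two extremal cases

Take $H=u+u^{-1}+v+v^{-1}-1$. Then

$$(1+v)H=(1+v)(u+u^{-1})+v^{-1}+v^2.$$

So $1+v$ is a row multiplier of cost 6, and by symmetry $1+u$ is a column multiplier of cost 6. The coefficient $-1$ shows that $p$ is not a finite Gaussian mixture.

For the density (1.1), the inverse conditional is proportional to

$$e^{1/4}(1+e^y)\,\phi_1\!\left(x;\tfrac{y+1}2,\tfrac12\right)+e^{1/4}(1+e^{-y})\,\phi_1\!\left(x;\tfrac{y-1}2,\tfrac12\right)+(e^{3y/2}+e^{-3y/2})\,\phi_1\!\left(x;\tfrac y2,\tfrac12\right).$$

The forward conditional is obtained by exchanging $x$ and $y$.

Next take

$$H=(1+u^2)(v+v^4)+u(1-v+v^2).$$

The row multiplier $1/(1-v+v^2)$ turns the rows into $v+v^2$, $1$ and $v+v^2$, at cost 5. The columns are $u$, $1-u+u^2$, $u$ and $1+u^2$. The column multiplier $1+u$ has cost $2+2+2+4=10$.

### 5.2 Five terms can require arbitrarily many experts

**Proposition 5.1.** *For integers $m,m^*\ge3$, let*

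$$H=\frac{u+u^{-1}}{2\cos(\pi/m^*)}+\frac{v+v^{-1}}{2\cos(\pi/m)}-1.$$

*The least numbers of inverse and forward experts are exactly $2m$ and $2m^*$.*

*Proof.* Two rows are monomials, so any row multiplier satisfies $\rho\in\mathcal A_y$ and $\rho\succeq0$. The third row is proportional to $R_0=v+v^{-1}-2\cos(\pi/m)$. The cost is therefore $2|\rho|+|\rho R_0|\ge2|\rho|+2$.

Take a maximal run of exponents of $\rho$ with consecutive differences $y_1$. Let its coefficients be $b_1,\dots,b_n>0$, and put $b_0=b_{n+1}=0$. The condition $\rho R_0\succeq0$ gives

$$b_{j-1}+b_{j+1}\ge2\cos(\pi/m)\,b_j,\qquad 1\le j\le n.$$

Multiply by $\sin(j\pi/(n+1))$ and sum over $j$. This yields $\cos(\pi/(n+1))\ge\cos(\pi/m)$, so $n\ge m-1$. Hence the cost is at least $2m$.

Equality holds for the classical multiplier $\rho=\sum_{j=1}^{m-1}\sin(j\pi/m)v^j$, since $\rho R_0=\sin(\pi/m)(1+v^m)$. The forward direction is symmetric. ∎

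### 5.3 Reversibility depends on rationality

For $\lambda>0$, take $H=u+u^{-1}+v+v^{-\lambda}-1$. All rows and columns are positive functions. So every conditional, in either direction, is a mixture of three Gaussians.

Nevertheless, *$p$ is reversible if and only if $\lambda$ is rational*. If $\lambda$ is rational, the row $v+v^{-\lambda}-1$ is a Laurent polynomial in one variable. It is positive on $(0,\infty)$ and has positive end coefficients, so it is facially positive. The other rows and columns are facially positive for every $\lambda$. If $\lambda$ is irrational, the Newton polytope of that row is a triangle, and one vertex carries the coefficient $-1$. Theorem 3.1 gives the conclusion in both cases.

### 5.4 Count data

For nonnegative integers $x$ and $y$, let

$$F(x,y)=\operatorname{tr}\begin{pmatrix}2+2^{-y}&1\\1&2\end{pmatrix}^{x},\qquad p(x,y)\propto\frac{F(x,y)}{x!\,y!}.$$

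The matrix is positive definite, so $p(\cdot\mid y)$ is a mixture of two Poisson laws. For fixed $x$, $F$ is a polynomial of degree $x$ in $2^{-y}$ with positive coefficients. So $p(\cdot\mid x)$ is a mixture of exactly $x+1$ Poisson laws. These numbers are unbounded, and hence no representation (3.1) with $T(x)=x$ and $U(y)=y$ exists.

## 6. Conclusion and perspectives

Joint Gaussian mixtures account for all exact inversions of GLoME models when one direction has at most four experts, or when one has five and the other at most nine. They also do so when the inverse experts are analytic and distinct. Beyond these cases there are further solutions, and facial positivity describes all of them.

Our results concern exact identities, and Theorems 3.1–3.3 are stated on the whole space, as is the inversion formula of [1]. We have not determined how many forward experts are needed to invert a non-affine model approximately. Student experts, also used for inverse regression [22], do not form an exponential family and remain open.

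## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 4.1

Apply Theorem 3.4 with $T$ and $U$ consisting of all monomials of degrees one and two. This gives $p=\sum_jm_je^{P_j}$ with $m_j\ne0$. The $P_j$ are distinct polynomials without constant term, of degree at most two in each of $x$ and $y$.

Group the terms according to $P_j(x,y)-P_j(0,y)$. For almost every $y$, different groups have different exponents in $x$, and the coefficient of each group is nonzero. By linear independence, the groups are then exactly the distinct Gaussian components of $p(\cdot,y)$. In particular, their coefficients are positive.

The Hessian of $P_j$ in $x$ is a polynomial in $y$ that almost everywhere takes one of the values $-\Sigma_k^{-1}$. It is therefore constant, and

$$P_j=\alpha(x)+\beta(y)+\sum_ix_i\gamma_i(y),\qquad \gamma_i\in\mathcal Q_y.$$

Grouping in the other direction and using (P), we see that $\nabla^2\beta+\sum_ix_i\nabla^2\gamma_i$ is negative definite for almost every $x\in\mathbb R^D$. Hence every $\gamma_i$ is linear. This gives the form (2.2). The two groupings also show that the rows and columns are nonnegative functions.

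It remains to prove that each term is integrable. Suppose that some $P_j$ has a nonnegative second derivative in a direction $e\in\mathbb R^{D+L}\setminus\{0\}$. Group the terms according to the affine function $\partial_eP_j$. On almost every line parallel to $e$, the groups give distinct exponents $at^2+bt$ with nonzero coefficients, and one of them has $a\ge0$. The dominant term then fails to decay at one end of the line. So $p$ is not integrable on almost every such line, contrary to Fubini's theorem. ∎

### A.2 Proof of Lemma 4.2

By (2.3),

$$p(x,y)=\sum_RR(y)e^{\zeta_R(y)}\phi_D(x;A_Ry+b_R,\Sigma_R),\qquad p_Y=\sum_RRe^{\zeta_R}\in\mathcal A_y.$$

Let $\rho$ be a row multiplier. For large $\kappa$, each function $\rho R\,e^{\zeta_R-\kappa\|y\|^2}$ is a positive combination of $|\rho R|$ Gaussian densities. The common factor $\rho e^{-\kappa\|y\|^2}$ cancels from $p/p_Y$. We obtain a model (2.1) with $\sum_R|\rho R|$ affine experts.

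Conversely, suppose that $p/p_Y$ has the form (2.1). For almost every $y$, the row experts are distinct and their weights are nonzero. By linear independence, each expert $k$ then coincides at $y$ with the expert of a unique row $\tau_y(k)$.

There are finitely many possible maps $\tau_y$, so one map $\tau$ occurs on a set of positive measure. On that set,

$$W\,R\,e^{\zeta_R}=p_Y\sum_{k:\,\tau(k)=R}\pi_k\phi_L(\cdot;c_k,\Gamma_k)\qquad\text{for every row }R.$$

By analyticity, this identity holds in $\mathcal A_y$. Thus $\rho=W/p_Y$ is a row multiplier with $|\rho R|\le|\tau^{-1}(R)|$. Its cost is at most $K$. ∎

### A.3 Proof of Lemma 4.3

For completeness we deduce Handelman's result from Pólya's theorem [16]. That theorem states that a form which is strictly positive on the standard simplex has nonnegative coefficients after multiplication by a high power of the sum of the variables.

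Write $f=\sum_{a\in A}f[a]v^a$, where $A\subset\mathbb Z^r$ is the support. Introduce variables $t_a$, and put $\sigma=\sum_at_a$ and $\ell=\sum_af[a]t_a$. Let $I$ be the ideal generated by the forms that vanish under the substitution $t_a\mapsto v^a$. Choose finitely many homogeneous generators $h_i$. Multiplying them by powers of $\sigma$, which does not change their zeros on the simplex, we may give them a common degree $e\ge1$.

Let $t$ be a common zero in the simplex, with support $A'$. Let $\Phi$ be the smallest face of the Newton polytope containing $A'$. The barycentre of $A'$ lies in the relative interior of $\Phi$. It is therefore a rational convex combination of all points of $A\cap\Phi$ with positive weights. The corresponding binomial in $I$ shows that $A'=A\cap\Phi$.

The other binomials of $I$ show that $(\ln t_a)_{a\in A'}$ respects every integer affine relation among the points of $A'$. Hence $t_a=\lambda\bar v^{\,a}$ on $A'$, for some $\lambda>0$ and $\bar v\in(0,\infty)^r$. Facial positivity gives $\ell(t)>0$.

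By compactness, the form $\sigma^{2e-1}\ell+\Lambda\sum_ih_i^2$ is strictly positive on the simplex for large $\Lambda$. Its product with some $\sigma^N$ has nonnegative coefficients. Substituting $t_a\mapsto v^a$ removes the $h_i$ and gives

$$\Big(\sum_{a\in A}v^a\Big)^{N+2e-1}f\succeq0.\qquad∎$$
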